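\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathcal{E}}

\title{Convexity of Neural Graph from a Single Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao's theorem states that a neural graph without circles is convex in each variable if its function nodes satisfy a convexification inequality. The original proof is a backward induction with a separate calculation for each kind of node. We remove the induction: the inequality at the \textit{\textbf{first function node}} after the variable already gives the conclusion, by one use of the chain rule. We obtain Xiao's second-order condition for all the graphs and losses of the original theorem, and ordinary convexity on every convex set where no ReLU or algorithm switches. Two examples show that ordinary convexity can fail across a switch.
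\end{abstract}

\section{Introduction}
A neural graph computes a scalar objective from matrix variables by means of operators, element-wise functions and algorithms. It has a \emph{circle} if two inputs of some node depend on the same variable. The main result of Xiao \cite[Theorems 4 and 5]{xiao} concerns graphs without circles. It says that the objective is convex in any one variable, the others being fixed, provided that the loss has a positive semidefinite Hessian and every function node satisfies inequality (\ref{ci}) below.

Xiao carries a second-order condition backward from the loss to the variable. This takes four tensor calculations for the operators, an eigendecomposition for the functions, and an induction to join them.

Our observation is that \textbf{\textit{nothing has to be carried backward}}. Cut the graph at the first function node after the variable. The part before the cut is affine. The part after it enters only through its gradient and Hessian, and these are exactly the quantities that the inequality at the cut controls. We never need to know whether that part is convex.

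The word ``convex'' needs care. The argument of \cite{xiao} works with a pointwise second-order condition and identifies it with convexity. The two agree for smooth graphs, but can differ when a ReLU or an algorithm switches branch. We prove the second-order condition in all cases, and convexity in the absence of such switches. The remaining reading, convexity across switches, is false (Section \ref{switch}).

\textbf{Contributions.} \textbf{(1.)} We prove the theorem without induction, tensor calculations or eigendecomposition, and we use the inequality at only one node per variable. \textbf{(2.)} We justify the passage from the second-order condition to convexity, including at the corners of the absolute loss.

\section{Related Work}
The closest work is \cite{xiao}, to which the theorem and the inequality are due. We know of no other published proof. Its treatment of function nodes moves diagonal matrices through the eigenvector matrix of a Hessian, although these matrices need not commute. Our proof does not use this step or any lemma of that paper.

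The second-order chain rule for an activation is standard. Botev, Ritter and Barber \cite{botev} give it as a recursion over layers, and Dangel, Harmeling and Hennig \cite{dangel} extend the recursion to general modules. These formulas would shorten the steps of Xiao's induction. Our calculation amounts to one such step with the induction hypothesis removed. Disciplined convex programming \cite{grant} and Hessian certificates \cite{klaus} also establish convexity by passing information through a whole expression graph.

For piecewise affine networks, Rister and Rubin \cite{rister} prove piecewise convexity in each layer by composing the active affine pieces, and we treat ReLU in the same way. That convexity can fail between pieces is noted in both \cite{rister} and \cite{botev}. For the absolute loss we use Schwarz's classical device of perturbing a chord by a parabola (see \cite{zygmund}), together with a smooth touching function, as in Calabi's maximum principle \cite{calabi}. The argument is written out in full.

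\section{Notation, Derivatives and Convexity}
Fix all variables except $X$, and write $\E(X)$ for the objective. We consider only values of $X$ at which the forward pass is defined.

An \emph{operator} is an element-wise sum or product, a convolution or a matrix product. Each is affine in one operand when the other is fixed, and we admit any affine map as an operator. A \emph{function node} computes $c_{ij}=s(a_{ij})$, where $s$ is twice differentiable on an open set and may depend on $(i,j)$. The graph may also contain ReLU or other piecewise linear activations, all of which we call ReLUs, and \emph{algorithms}, which select the graph to be evaluated. The objective is a loss $\ell$ applied to the output $y$. We call $\ell$ \emph{admissible} if it is twice differentiable with positive semidefinite Hessian on its open domain, or if it is the absolute loss $\sum_{ij}|y_{ij}-\hat y_{ij}|$.

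As in \cite{xiao}, derivatives at a point $Z$ are taken with the choices of the forward pass held fixed. Precisely, the \textit{\textbf{frozen graph}} at $Z$ is obtained as follows:
\begin{enumerate}
\item keep the graph that the algorithms select at $X=Z$;
\item replace each ReLU entry by its active affine branch (either one at a corner), so that the ReLU becomes an operator;
\item replace an absolute loss by $\sum_{ij}\sigma_{ij}(y_{ij}-\hat y_{ij})$, where $\sigma_{ij}\in\{-1,0,1\}$ is the sign of $y_{ij}-\hat y_{ij}$ at $Z$.
\end{enumerate}
Its objective $\E_Z$ is twice differentiable near $Z$, and $\E_Z(Z)=\E(Z)$. If there is nothing to freeze, then $\E_Z=\E$. Xiao's \textit{\textbf{convex condition}} at $Z$ is
\begin{equation}\label{cond}
\frac{d^2}{dt^2}\Big|_{t=0}\E_Z(Z+tV)\ge 0\qquad\text{for every matrix }V.
\end{equation}

At a function node of the frozen graph, let $g_{ij}$ be the derivative of the objective in $c_{ij}$. Let $H_j$ be its Hessian in the $j$th column of $c$, and let $\lambda_j$ be the least eigenvalue of $H_j$. We keep the standing assumption of \cite{xiao} that columns are independent samples, meaning that mixed second derivatives between different columns of $c$ vanish. With $s'_{ij}=s'(a_{ij})$ and $s''_{ij}=s''(a_{ij})$, all evaluated at $X=Z$, the \textit{\textbf{convexification inequality}} is
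\begin{equation}\label{ci}
\lambda_j\,(s'_{ij})^2+g_{ij}\,s''_{ij}\ge 0\qquad\text{for all }i,j.
\end{equation}
This is Xiao's inequality $\lambda_j+\min_i g_{ij}s''_{ij}/(s'_{ij})^2\ge0$ with the denominators cleared, so it also makes sense when $s'_{ij}=0$.

\section{Proof of Convexity}
Without circles, there is at most one path from $X$ to the loss, since two paths would merge at a node with two inputs depending on $X$. If there is no path, then $\E_Z$ is constant and (\ref{cond}) is trivial. Otherwise, the \emph{first function node} means the one nearest to $X$ on this path in the frozen graph.

\begin{theorem}\label{one}
Suppose that the graph has no circle and the loss is admissible. If the first function node, when there is one, satisfies (\ref{ci}) at $Z$, then (\ref{cond}) holds at $Z$.
\end{theorem}

\begin{proof}
Follow the path from $X$ up to the first function node, or up to the loss if there is no such node. Each operator passed has only one operand depending on $X$, so together they form an affine map $A$. Write $A(Z+tV)=a+tU$.

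If we have reached the loss, the left side of (\ref{cond}) is the Hessian form of the frozen loss at $U$, which is nonnegative.

Otherwise $\E_Z(Z+tV)=F(s(a+tU))$, where $F$ is the rest of the graph. Let $w_j$ be the column with entries $s'_{ij}U_{ij}$. The chain rule, the bound $w_j^TH_jw_j\ge\lambda_j\|w_j\|^2$ and (\ref{ci}) give, in turn,
\begin{align*}
\frac{d^2}{dt^2}\Big|_{t=0}F(s(a+tU))
&=\sum_j w_j^TH_jw_j+\sum_{i,j}g_{ij}s''_{ij}U_{ij}^2\\
&\ge\sum_{i,j}\bigl(\lambda_j(s'_{ij})^2+g_{ij}s''_{ij}\bigr)U_{ij}^2\;\ge\;0.\qedhere
\end{align*}
\end{proof}

This replaces the whole induction of \cite{xiao}. The condition at an intermediate node follows too, by taking the value of that node as $X$.

We now pass to convexity. A set $\Omega$ of values of $X$ is \emph{switch-free} if the same selected graph and the same ReLU branches are used at all of its points. For a graph without algorithms and ReLUs, every set is switch-free. The signs in the absolute loss are allowed to change on $\Omega$.

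\begin{theorem}\label{two}
If the hypotheses of Theorem \ref{one} hold at every point of a convex switch-free set $\Omega$, then $\E$ is convex on $\Omega$.
\end{theorem}

\begin{proof}
For a twice differentiable loss, $\E_Z=\E$ on $\Omega$ for each $Z\in\Omega$. Thus (\ref{cond}) is the second-derivative test on each segment.

For the absolute loss, $\E$ is continuous on $\Omega$, and $\E_Z\le\E$ there because $\sigma r\le|r|$. Suppose that on a segment $X_t=X_0+tV\in\Omega$, $0\le t\le1$, the function $\E(X_t)$ somewhere exceeds its chord $l(t)$. For small $\epsilon>0$ it also exceeds $q(t)=l(t)+\epsilon t(1-t)$ there. Since $\E(X_t)-q(t)$ vanishes at both ends, it attains its maximum at some $\tau\in(0,1)$. Put $Z=X_\tau$. As $\E_Z\le\E$ with equality at $Z$, the function $\E_Z(X_t)-q(t)$ also has a maximum at $\tau$. But its second derivative there is at least $2\epsilon$ by (\ref{cond}), a contradiction.
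\end{proof}

The tangent inequality, which is the definition of convexity in \cite{xiao}, follows. For $Z,Z+V\in\Omega$ and $0<t\le1$, convexity and $\E\ge\E_Z$ give
\[
\E(Z+V)-\E(Z)\ge\frac{\E_Z(Z+tV)-\E_Z(Z)}{t},
\]
and the right side tends to $\langle\nabla\E_Z(Z),V\rangle$ as $t\to0$.

Theorems \ref{one} and \ref{two} give \cite[Theorem 4]{xiao}, which concerns a general loss. Specializing the loss gives \cite[Theorem 5]{xiao}.

\begin{theorem}
Consider a graph without circles, with square, absolute or cross-entropy loss. Let $X$ be any variable, and suppose that every function node satisfies (\ref{ci}) for all values of $X$ in a set $\Omega$. Then (\ref{cond}) holds throughout $\Omega$, and $\E$ is convex on every convex switch-free subset of $\Omega$.
\end{theorem}

\begin{proof}
The square loss $\frac12\sum(y-\hat y)^2$ and the cross entropy $-\sum[\hat y\log y+(1-\hat y)\log(1-y)]$, with $\hat y\in[0,1]$ in the latter, have diagonal Hessians. Their diagonal entries are $1$ and $\hat y/y^2+(1-\hat y)/(1-y)^2\ge0$, respectively. So all three losses are admissible, and Theorems \ref{one} and \ref{two} apply.
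\end{proof}

\section{Scope of the Theorem}
\subsection{Circles}
The calculation in Theorem \ref{one} needs only a factorization $\E_Z=F\circ s\circ A$ with $A$ affine. It never looks inside $F$. Both conclusions therefore survive circles after the first function node, such as later skip connections, provided that the columns remain independent and every path from $X$ passes through that node.

\subsection{Switches}\label{switch}
The switch-free hypothesis cannot be removed from Theorem \ref{two}.

\textbf{(1.) ReLU.} In \cite{xiao}, ReLU is regarded as satisfying the convexification inequality because $s''=0$. Yet $\frac12(\max(x,0)-1)^2$ takes the values $\frac12,\frac12,0$ at $x=-1,0,1$, so it is not convex. The vanishing of $s'$ is not the cause. With $s(x)=\max(x,x/2)$, the slope of $\frac12(s(x)-1)^2$ still falls from $-\frac12$ to $-1$ at the origin.

\textbf{(2.) Algorithms.} Let an algorithm select the larger entry of $X=(x_1,x_2)^T$ and pass it to the square loss with label $1$. There is no circle and no function node before the loss. The objective $\frac12(\max(x_1,x_2)-1)^2$ vanishes at $(1,-1)$ and $(-1,1)$, but equals $\frac12$ at their midpoint.

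\subsection{Why Is One Node Enough?}
The bound $w^TH_jw\ge\lambda_j\|w\|^2$ holds whatever the sign of $\lambda_j$. The backward induction supplies $\lambda_j\ge0$, a fact that is never needed.

Dropping it strictly weakens the hypotheses. Take $c=e^x$, $y=\log c$ and $\ell=\frac12y^2$. At the first node, $g=xe^{-x}$ and $H=(1-x)e^{-2x}$, so the left side of (\ref{ci}) is $(1-x)+x=1$. Theorem \ref{two} thus applies on all of $\mathbb{R}$. At the second node, the left side of (\ref{ci}) is $(1-x)e^{-2x}$, which is negative for $x>1$. There the objective is not convex in $c$, and a backward induction cannot reach $x$.

\section{Conclusion}
Xiao's convexity theorem follows from one chain-rule estimate at the first function node after the variable. The estimate gives the second-order condition for every frozen graph that satisfies the hypotheses. It gives convexity on convex switch-free sets, even across the corners of the absolute loss, and that restriction cannot be dropped in general.

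\end{document}
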